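# Conditional Kuznetsov Independence for Positive Credal Sets: Complete Axiomatization and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two variables are Kuznetsov independent when their interval-valued expectations factorize under interval multiplication. We determine all relations of conditional Kuznetsov independence that are induced by positive credal sets, that is, by closed convex sets of strictly positive distributions, over variables with arbitrary finite ranges. They are exactly the relations closed under Symmetry, Decomposition, Weak Union and one further rule schema, which we call Transfer. Each such relation is induced by a finitely generated credal set. For this class of credal sets we also show that implication between independence judgments is PSPACE-complete, and that Transfer cannot be replaced by rules with a bounded number of premises. Along the way we describe the Kuznetsov extension of given marginals, and we separate Kuznetsov from strong Kuznetsov independence.

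*Key words:* Sets of probability distributions, Kuznetsov independence, graphoids, implication problem, tensor products of cones.

## 1. Introduction

When information is too scarce to single out one probability distribution, it is common to work with a set of distributions, and hence with intervals of expectations [17]. As in ordinary probability theory, models with many variables then rely on judgments of conditional independence. Anyone who makes such judgments needs to know which other judgments follow from them.

Kuznetsov [9] proposed to call $X$ and $Y$ independent when

$$\mathbb{E}[f(X)g(Y)]=\mathbb{E}[f(X)]\boxtimes\mathbb{E}[g(Y)]\quad\text{for all } f,g. \tag{1}$$

Here $\mathbb{E}$ is the interval between lower and upper expectation, and $I\boxtimes J=\{ab: a\in I,\ b\in J\}$. De Cooman, Miranda and Zaffalon [5] extended the definition to several variables. Cozman and de Campos [3] studied its conditional version. They verified Symmetry and Decomposition, refuted Contraction and Intersection with examples in which all lower probabilities are positive, and left Weak Union open. They also asked how the failure of graphoid properties should be handled. Related concepts of independence have been tested against the same list of properties [2, 4, 11].

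Behind such tests lies a larger question: what are *all* the valid inferences? For stochastic independence there is no finite characterization [16], and implication over discrete distributions (with zeros allowed) is undecidable [8, 10]. The analogous problem for relational databases is undecidable too [7]. Complete systems are known for fragments, such as unconditional independence [6].

In this paper we answer the question for Kuznetsov independence, with no restriction on the number of variables or on the conditioning sets. We assume that lower probabilities are positive and that the variables have finite ranges, which are not fixed in advance. After some background (Section 2), the results come in four parts.

Section 3 reduces Expression (1) to two geometric conditions. This proves Weak Union, and shows that finitely generated marginals have a finitely generated Kuznetsov extension. Both questions were left open in [3].

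Section 4 states the main result, Theorem 1: a relation is the conditional Kuznetsov independence relation of a positive credal set if and only if it is closed under Symmetry, Decomposition, Weak Union and Transfer. That section also proves necessity.

Section 5 proves sufficiency. From any closed relation we construct a polytope of distributions that displays exactly the prescribed independences.

Finally, Section 6 gives a normal form for inferences, shows that implication is PSPACE-complete, and rules out characterizations with boundedly many premises. It also shows that a Kuznetsov credal set need not be strongly Kuznetsov, which answers another question in [3].

## 2. Background: Credal sets, cones, independence relations

Let $N$ be a set of $n$ indices. Each variable $X_i$, $i\in N$, has finitely many values. We write $AB$ for the union of $A,B\subseteq N$, and $x_A$ for the restriction of a configuration $x$ to $A$.

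A *credal set* $K$ is a nonempty closed convex set of probability mass functions. It is *finitely generated* if it is a polytope, and *positive* if all its members are strictly positive. Let $K$ be positive, let $A,Z$ be disjoint, and let $z$ be a value of $X_Z$. We write $p(A|z)$ for the conditional mass function of $X_A$, and put $K(A|z)=\{p(A|z):p\in K\}$. This is again a positive credal set.

Denote by $K^*$ the cone of functions whose lower expectation under $K$ is nonnegative. By the bipolar theorem, a vector has nonnegative inner product with every member of $K^*$ if and only if it is a nonnegative multiple of a member of $K$.

Following [5], a credal set is *Kuznetsov* if $\mathbb{E}[\prod_i f_i(X_i)]=\boxtimes_i\mathbb{E}[f_i(X_i)]$ for all functions $f_i$. It is *strongly Kuznetsov* if $X_A$ and $X_B$ satisfy Expression (1) for all disjoint $A,B$. The second property implies the first. The *strong extension* of marginal credal sets is the convex hull of the products of their members. We use two published results.

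- A Kuznetsov credal set contains the strong extension of its marginals [3, Corollary 2].
- For finitely many closed, pointed, generating convex cones in finite dimension, the minimal and maximal tensor products coincide if and only if at most one cone is not simplicial [1, Corollary 4]. The minimal product is generated by products of members of the cones. The maximal product consists of the tensors that are nonnegative on products of members of the dual cones.

A *triple* $(A,B|Z)$ consists of pairwise disjoint subsets of $N$, with $A$ and $B$ nonempty. A *relation* is a set of triples. For a positive credal set $K$, let $\mathcal{I}(K)$ be the set of triples $(A,B|Z)$ such that $X_A$ and $X_B$ satisfy Expression (1) under $K(AB|z)$ for every $z$. We call a relation *basic* if it is closed under the following rules.

**Symmetry:** $(A,B|Z)\Rightarrow(B,A|Z)$.

**Decomposition:** $(A,BD|Z)\Rightarrow(A,B|Z)$.

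**Weak Union:** $(A,BD|Z)\Rightarrow(A,B|ZD)$.

## 3. Kuznetsov independence and tensor products

Kuznetsov independence says that the joint credal set lies between the two classical tensor products [12] of its marginals.

**Lemma 1.** *Variables $X$ and $Y$ satisfy Expression (1) under a credal set $K(X,Y)$ if and only if:*

*(K1) $q(X)q'(Y)\in K(X,Y)$ for all $q\in K(X)$ and $q'\in K(Y)$;*

*(K2) $E_p[fg]\ge0$ for all $p\in K(X,Y)$, $f\in K(X)^*$ and $g\in K(Y)^*$.*

PROOF. Expression (1) gives (K2) directly, and (K1) by [3, Corollary 2]. Conversely, assume both conditions. Take any $f,g$ and nondegenerate intervals $[a_0,a_1]\supseteq\mathbb{E}[f]$ and $[b_0,b_1]\supseteq\mathbb{E}[g]$. The functions $f_1=(f-a_0)/(a_1-a_0)$ and $f_0=1-f_1$ belong to $K(X)^*$, and $f=a_0f_0+a_1f_1$. Define $g_0,g_1$ likewise. Then

$$E_p[fg]=\sum_{i,j}a_ib_jE_p[f_ig_j],$$

where the numbers $E_p[f_ig_j]$ are nonnegative and sum to one. Thus $E_p[fg]\in[a_0,a_1]\boxtimes[b_0,b_1]$. Shrinking the intervals gives $\mathbb{E}[fg]\subseteq\mathbb{E}[f]\boxtimes\mathbb{E}[g]$. The other inclusion follows from (K1). $\square$

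By the bipolar theorem, (K2) is equivalent to the following condition, for all $p\in K(X,Y)$ and $g\in K(Y)^*$:

$$\textstyle\sum_y g(y)\,p(X,y)\ \text{ is a nonnegative multiple of a member of } K(X). \tag{2}$$

**Lemma 2.** *Let $K$ be positive and $(A,D|Z)\in\mathcal{I}(K)$. Then $K(A|z,d)=K(A|z)$ for all $z,d$. Moreover, if $q$ is an extreme point of this set and $p\in K$, then $p(A|z,d)=q$ if and only if $p(A|z)=q$.*

PROOF. Expression (2), applied to the indicator $I_d$, gives $K(A|z,d)\subseteq K(A|z)$. Condition (K1) gives the reverse inclusion.

The mass function $p(A|z)$ is a mixture, with positive weights, of the $p(A|z,d')$. So $p(A|z)=q$ implies $p(A|z,d)=q$. For the converse, let $\alpha>0$ be the lower probability of $d$ given $z$, and apply Expression (2) to $I_d-\alpha$. This writes $p(A|z,d)$ as a mixture of members of $K(A|z)$ in which $p(A|z)$ has positive weight. $\square$

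**Proposition 1.** *If $K$ is positive, then $\mathcal{I}(K)$ is basic.*

PROOF. Only Weak Union needs proof. Let $(A,BD|Z)\in\mathcal{I}(K)$ and fix $z,d$. By Decomposition and Lemma 2, $K(A|z,d)=K(A|z)$. If $g\in K(B|z,d)^*$, then $gI_d\in K(BD|z)^*$. Hence (K2) given $z$ yields (K2) given $(z,d)$. Conditioning on $d$ the products supplied by (K1) given $z$ yields (K1) given $(z,d)$. $\square$

Lemma 1 also identifies the *Kuznetsov extension* of given marginals, the largest Kuznetsov credal set that has those marginals. Positivity is not needed here.

**Proposition 2.** *The Kuznetsov extension of credal sets $K(X_i)$, $i\in N$, is*

$$M_N=\Big\{p:\ E_p\Big[\prod_{i\in N}f_i\Big]\ge0\ \text{ whenever all } f_i\in K(X_i)^*\Big\}.$$

*It is strongly Kuznetsov, and it is finitely generated if the marginals are. It equals the strong extension if and only if at most one marginal is not a simplex.*

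PROOF. Every Kuznetsov credal set with these marginals lies in $M_N$. Define $M_A$ in the same way for $A\subseteq N$, so that $M_{\{i\}}=K(X_i)$. For disjoint $A,B$, products of members of $M_A$ and $M_B$ belong to $M_{AB}$. Together with the choice $f_i=1$ outside $A$, this shows that $M_A$ is the marginal of $M_N$. It also gives (K1) for $X_A,X_B$.

By the bipolar theorem, $M_A^*$ is the closed convex cone generated by the products $\prod_{i\in A}f_i$, which gives (K2). So $M_N$ is strongly Kuznetsov, and it is the Kuznetsov extension.

If the marginals are polytopes, it suffices to let each $f_i$ range over finitely many generators of $K(X_i)^*$. Finally, regard the cone over each marginal as a cone in its own linear span. The cone over $M_N$ is their maximal tensor product, so [1, Corollary 4] gives the last claim. $\square$

For finitely generated marginals, the semi-infinite program of [3, Section 4] can therefore be replaced by a finite linear program. The same program serves for strong Kuznetsov independence.

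## 4. The graphoid properties of conditional Kuznetsov independence

Call a preorder $\preceq$ on the subsets of a finite set *admissible* if

- $Y\subseteq Y'$ implies $Y\preceq Y'$;
- $Y\preceq Y'\preceq Y$ implies $Y\preceq Y\cap Y'$.

Intersections of admissible preorders are admissible. Given a basic relation $\mathcal{I}$ and a nonempty $A\subseteq N$, let $\preceq_A$ be the least admissible preorder on the subsets of $N\setminus A$ that contains the *generating pairs*

$$ZD\preceq_A Z\qquad\text{for }(A,D|Z)\in\mathcal{I}.$$

Write $Y\sim_AY'$ when $Y\preceq_AY'\preceq_AY$. These preorders depend only on $\mathcal{I}$. One may read $Y\preceq_AY'$ as "$Y'$ is at least as informative about $A$ as $Y$ is". The additional rule is:

**Transfer:** if $(A,B|Z')\in\mathcal{I}$, $\;Z\preceq_{AB}Z'$, $\;Z'\preceq_AZ$ and $Z'\preceq_BZ$, then $(A,B|Z)\in\mathcal{I}$.

**Example 1.** Two instances of Transfer are

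$$(AB,D|Z)\ \&\ (A,B|Z)\ \Rightarrow\ (A,B|ZD),$$
$$(A,D|Z)\ \&\ (B,D|Z)\ \&\ (A,B|ZD)\ \Rightarrow\ (A,B|Z).\qquad\square$$

**Theorem 1.** *A relation $\mathcal{I}$ on $N$ equals $\mathcal{I}(K)$ for some positive credal set $K$, over variables with some finite ranges, if and only if $\mathcal{I}$ is closed under Symmetry, Decomposition, Weak Union and Transfer. In that case $K$ can be taken to be finitely generated.*

The rest of this section proves necessity. We begin with two combinatorial facts.

**Lemma 3.** *Let $\mathcal{I}$ be basic and $Y\preceq_SY'$.*

*(a) If $A$ and $U$ are disjoint subsets of $S$ and $A\ne\emptyset$, then $YU\preceq_AY'U$.*

*(b) There is a chain from $Y$ to $Y'$ in which each step is either $\subseteq$ or $\sim_S$.*

PROOF. Each conclusion defines an admissible preorder on the subsets of $N\setminus S$. It suffices to check the generating pairs. If $(S,D|Z)\in\mathcal{I}$, then $(A,D|ZU)\in\mathcal{I}$, which settles (a), and $ZD\sim_SZ$, which settles (b). $\square$

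Now fix a positive credal set $K$, and take the preorders of $\mathcal{I}(K)$. For $Y,Y'\subseteq N\setminus A$, write $Y\approx_AY'$ if, for every configuration $x$,

- $K(A|x_Y)=K(A|x_{Y'})$;
- for every extreme point $q$ of this set and every $p\in K$, we have $p(A|x_Y)=q$ if and only if $p(A|x_{Y'})=q$.

This is an equivalence relation. The next proof passes around a cycle of conditioning sets. Such cycles were used by Sagiv and Walecka [14] for databases and by Studený [16] for single distributions.

**Lemma 4.** *If $Y\sim_AY'$, then $Y\approx_AY'$.*

PROOF. Consider a closed chain $Y_0,Y_1,\dots,Y_m=Y_0$ whose steps are $\subseteq$ or $\approx_A$, and let $W=\bigcap_jY_j$. We claim that $Y_j\approx_AW$ for all $j$.

Fix a value $w$ of $X_W$, and let $x$ range over the configurations with $x_W=w$. Let $L_j$ be the convex hull of $\bigcup_xK(A|x_{Y_j})$. Both kinds of step give $L_j\subseteq L_{j+1}$, so all the $L_j$ equal one compact convex set $L$.

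Take $p\in K$ and an extreme point $q$ of $L$, and put $\Omega_j=\{x:p(A|x_{Y_j})=q\}$. Then $\Omega_j\subseteq\Omega_{j+1}$. For a step $\approx_A$ this holds by definition. For a step $\subseteq$ it holds because a mixture of points of $L$ with positive weights equals $q$ only if each of the points does. So all the $\Omega_j$ equal one set $\Omega$. Every index outside $W$ lies outside some $Y_j$, and therefore has no influence on membership in $\Omega$. Hence $\Omega$ contains either no $x$ or every $x$.

The mixture $p(A|w)$ belongs to $L$, and it equals $q$ exactly when $\Omega$ contains every $x$. Moreover, for each extreme point $q$ of $L$, some $p$ makes $\Omega$ nonempty. Thus $q$ belongs to $K(A|w)$ and to every $K(A|x_{Y_j})$. All these sets therefore equal $L$, and the claim follows.

Write $Y\sqsubseteq Y'$ if a chain with steps $\subseteq$ or $\approx_A$ leads from $Y$ to $Y'$. By the claim, $Y\sqsubseteq Y'\sqsubseteq Y$ implies $Y\approx_AY'$. Applying the claim again to the chain $Y,Y',Y$ gives $Y\approx_AY\cap Y'$. So $\sqsubseteq$ is admissible. By Lemma 2 it contains the generating pairs, and hence it contains $\preceq_A$. $\square$

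PROOF OF THEOREM 1, NECESSITY. By Proposition 1, only Transfer remains. Assume its premises for $\mathcal{I}(K)$. Lemma 3(b) gives a chain $Z=Y_0,\dots,Y_m=Z'$ with steps $\subseteq$ or $\sim_{AB}$. By Lemma 3(a),

$$Z\preceq_AY_j\preceq_AZ'\preceq_AZ.$$

By Lemma 4, all the $Y_j$ are therefore related by $\approx_A$, and likewise by $\approx_B$. It suffices to show that $(A,B|Y_{j+1})\in\mathcal{I}(K)$ implies $(A,B|Y_j)\in\mathcal{I}(K)$.

If $Y_j\sim_{AB}Y_{j+1}$, the conditional credal sets of $X_{AB}$ agree by Lemma 4, and we are done.

Suppose that $Y_j\subseteq Y_{j+1}$, and fix a value $y$ of $X_{Y_j}$. For each extension $y'$ of $y$ to $Y_{j+1}$, we have $K(A|y')=K(A|y)$ and $K(B|y')=K(B|y)$. Averaging (K2) over $y'$ gives (K2) at $y$.

Let $q$ and $q'$ be extreme points of $K(A|y)$ and $K(B|y)$. Pick one extension $y'$, and $p\in K$ with $p(AB|y')=qq'$. The relations $\approx_A$ and $\approx_B$ give $p(A|y)=q$ and $p(B|y)=q'$. By Expression (2), $p(A|y,b)$ belongs to $K(A|y)$ for each value $b$ of $X_B$. These mass functions average to $q$, so they all equal $q$, and $p(AB|y)=qq'$. Convexity now gives (K1) at $y$. $\square$

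## 5. Constructing a credal set with prescribed independences

Throughout this section $\mathcal{I}$ is basic and closed under Transfer.

The construction gives each group $A$ of variables a statistic that is spread over all members of $A$. The imprecision of this statistic increases with the conditioning set, in the order $\preceq_A$. To make $A$ and $B$ dependent given $Z$, we let their statistics be more correlated than interval multiplication permits. The statistics have many coordinates, which will keep them from disturbing an independence that splits a group in two.

### 5.1. Weights

A *block* is a nonempty subset of $N$. A *type* $\kappa$ is either a set $\{A\}$ of one block or a set $\{A,B\}$ of two disjoint blocks. Its *head* is the union of its blocks. We abbreviate the subscripts $\{A\}$ and $\{A,B\}$ to $A$ and $A,B$. Put $\Gamma=4^n$.

**Lemma 5.** *There are numbers $w_\kappa(Y)\ge1$, for each type $\kappa$ with head $H$ and each $Y\subseteq N\setminus H$, such that:*

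*(W1) if $Y\sim_HY'$, then $w_\kappa(Y)=w_\kappa(Y')$; if $Y\preceq_HY'$ but $Y\not\sim_HY'$, then $w_\kappa(Y')\ge\Gamma w_\kappa(Y)$;*

*(W2) the ratio $w_{A,B}(Y)/(w_A(Y)w_B(Y))$ is at most $1/\Gamma$ if $(A,B|Y)\in\mathcal{I}$, and at least $\Gamma$ otherwise.*

PROOF. Let $\nu_A(Y)\in[1,2^{n-1}]$ be the number of sets $Y'$ with $Y'\preceq_AY$. Define

$$w_A(Y)=\Gamma^{2^{n+1}\nu_A(Y)},\qquad w_{A,B}(Y)=w_A(Y)\,w_B(Y)\,\Gamma^{e(Y)},$$

where $e(Y)=\nu_{AB}(Y)-2^n$ if $(A,B|Y)\in\mathcal{I}$, and $e(Y)=\nu_{AB}(Y)$ otherwise. Note that $1\le|e(Y)|<2^n$. Everything is immediate except (W1) for $\kappa=\{A,B\}$.

Let $Y\preceq_{AB}Y'$. By Lemma 3(a), $Y\preceq_AY'$ and $Y\preceq_BY'$. If one of these is strict, then $Y\not\sim_{AB}Y'$, and the exponent of $\Gamma$ grows by at least $2^{n+1}+e(Y')-e(Y)\ge1$.

Otherwise $Y\sim_AY'$ and $Y\sim_BY'$. By Transfer, $(A,B|Y')\in\mathcal{I}$ implies $(A,B|Y)\in\mathcal{I}$. Hence

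$$e(Y')-e(Y)\ge\nu_{AB}(Y')-\nu_{AB}(Y).$$

This is at least one if $Y\not\sim_{AB}Y'$. If $Y\sim_{AB}Y'$, exchanging $Y$ and $Y'$ gives $e(Y)=e(Y')$. $\square$

Put $\gamma_\kappa=2^{-|\kappa|}$, which is $1/2$ or $1/4$. For disjoint $Y,Z$ outside the head of $\kappa$, define

$$w_\kappa(Y|Z)=\max_{W\subseteq Z}\gamma_\kappa^{|W|}\,w_\kappa(YW).$$

The weights increase under inclusion, so

$$\gamma_\kappa^{|Z|}\,w_\kappa(YZ)\le w_\kappa(Y|Z)\le w_\kappa(YZ). \tag{3}$$

**Lemma 6.** *Let $(P,Q|Z)\in\mathcal{I}$, let $\kappa$ have head $H\subseteq PQ$, and let $Y\subseteq PQ\setminus H$.*

*(a) If $H\subseteq P$, then $w_\kappa(Y|Z)\le w_\kappa(Y\cap P|Z)$.*

*(b) If $\kappa=\{A,B\}$ with $A\subseteq P$ and $B\subseteq Q$, then $w_\kappa(Y|Z)\le w_A(Y|Z)\,w_B(Y|Z)$.*

PROOF. (a) Put $U=Y\cap P$ and take $W\subseteq Z$. As $(H,Q|UZ)\in\mathcal{I}$, we have $YW\subseteq UZQ\preceq_HUZ$. If $YW\sim_HUZ$, admissibility gives $YW\sim_HYW\cap UZ=UW$, so $w_\kappa(YW)=w_\kappa(UW)$. Otherwise

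$$w_\kappa(YW)\le w_\kappa(UZ)/\Gamma\le\gamma_\kappa^{|Z|}w_\kappa(UZ).$$

In both cases $\gamma_\kappa^{|W|}w_\kappa(YW)\le w_\kappa(U|Z)$.

(b) Here $(A,B|YZ)\in\mathcal{I}$. By (W2) and Expression (3),

$$w_\kappa(Y|Z)\le w_A(YZ)\,w_B(YZ)/\Gamma\le w_A(Y|Z)\,w_B(Y|Z).\qquad\square$$

### 5.2. The credal set

Let $\Lambda$ be the largest weight. Choose an integer $\ell\ge(1+\Lambda)^{2^n}$ and put $\epsilon=\ell^{-n}$, so that $\Lambda\epsilon<1$.

A *site* is a pair $(T,i)$, with $T$ a block and $i\in N$. It is *owned* by $i$.

- If $i\in T$, the site is *inner*. It carries coordinates $u_{T,i,k}\in\{-\epsilon,\epsilon\}$ for $1\le k\le\ell^{|T|}$.
- If $i\notin T$, the site is *outer*. It carries one coordinate $s_{T,i}\in\{-1/2,1/2\}$.

The variable $X_i$ is the tuple of all coordinates at the sites owned by $i$. We describe distributions by their densities with respect to the uniform distribution, and write $\langle\cdot\rangle$ for the uniform average.

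The *atoms* of an outer site are the functions $\pm s_{T,i}$. The atoms of an inner site are the functions

$$\pm u_{T,i,k}\qquad\text{and}\qquad\frac1\ell\sum_k\omega_k\,u_{T,i,k}\quad(\text{all }\omega_k=\pm1).$$

Every atom has mean zero and modulus less than one. A *monomial* is a product of atoms of distinct sites. A density on a set of sites is *plain* if it is a mixture of products $\prod_j(1+y_j)$, with one atom $y_j$ for each site. The constant $1$ is plain, and so is a product of plain densities on disjoint sets of sites.

For arbitrary functions $y_1,\dots,y_r$, with $r\ge1$, expansion gives

$$1+y_1\cdots y_r=2^{1-r}\sum_{\sigma\in\{\pm1\}^r,\ \sigma_1\cdots\sigma_r=1}\ \prod_j(1+\sigma_jy_j). \tag{4}$$

Hence $1+\lambda m$ is plain for every nonempty monomial $m$ and every $|\lambda|\le1$.

For a block $T$ and a type $\kappa$, and $Y$ outside the respective head, define

$$t_T(Y)=\Big(\ell^{-|T|}\sum_k\prod_{i\in T}u_{T,i,k}\Big)\prod_{i\in Y}s_{T,i},\qquad t_\kappa(Y)=\prod_{T\in\kappa}t_T(Y).$$

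The function $t_\kappa(Y)$ is an average of monomials that all involve the same sites. We call these its sites.

Let $S,Z\subseteq N$ be disjoint. An *$(S|Z)$-term* is a function $\lambda\,t_\kappa(Y)$, where $S$ contains both $Y$ and the head of $\kappa$, and $|\lambda|\le w_\kappa(Y|Z)$. An *$(S|Z)$-generator* is a function

$$\pi\prod_{\theta\in\Theta}(1+\theta).$$

Here $\Theta$ is a possibly empty set of $(S|Z)$-terms such that no block belongs to the types of two of them. The factor $\pi$ is a plain density on those sites owned by $S$ that are not sites of the terms. The factors involve disjoint sets of sites, and each is positive with mean one. So every generator is a positive density for $X_S$.

Let $K$ be the convex hull of the $(N|\emptyset)$-generators. A generator is affine in $\pi$ and in each coefficient $\lambda$, so $K$ is a finitely generated positive credal set. All its conditionals can be computed.

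**Lemma 7.** *For every value $z$ of $X_Z$, the set $K(S|z)$ is the convex hull of the $(S|Z)$-generators.*

PROOF. The conditional of a mixture is a mixture of the conditionals, and $K(S|z)$ is convex. So it suffices to show that $p\mapsto p(S|z)$ maps the $(N|\emptyset)$-generators onto the $(S|Z)$-generators.

The factors of a generator involve disjoint sites, so they can be conditioned and marginalized separately. A plain factor remains plain. For a factor $1+\lambda t_\kappa(Y)$ with head $H$ there are three cases.

1. If $HY\not\subseteq SZ$, one of its sites is averaged out, and the factor becomes $1$.
2. If $H\subseteq S$ and $Y\subseteq SZ$, put $W=Y\cap Z$. The factor becomes $1\pm\gamma_\kappa^{|W|}\lambda\,t_\kappa(Y\setminus W)$, which is one plus an $(S|Z)$-term.
3. If $HY\subseteq SZ$ and $H$ meets $Z$, substituting $z$ turns each monomial into a monomial on the remaining sites, multiplied by a number of modulus at most $\epsilon$. As $\Lambda\epsilon<1$, the factor becomes plain. If no site remains, it is a constant that normalization removes.

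Thus the image is an $(S|Z)$-generator.

Conversely, take an $(S|Z)$-generator. Replace each term $\lambda t_\kappa(Y)$ by $\pm\gamma_\kappa^{-|W|}\lambda\,t_\kappa(YW)$, where $W$ attains the maximum that defines $w_\kappa(Y|Z)$. Extend $\pi$ by the constant $1$ on the other new sites. The result is an $(N|\emptyset)$-generator. By case 2, for suitable signs its image is the given generator. $\square$

### 5.3. The independences of $K$

PROOF OF THEOREM 1, SUFFICIENCY. We show that $\mathcal{I}(K)=\mathcal{I}$. Parts 1 and 2 prove that the triples of $\mathcal{I}$ hold, and Part 3 proves that all other triples fail.

**Part 1)** Let $(P,Q|Z)\in\mathcal{I}$ and fix $z$. No block is contained in both $P$ and $Q$. So the product of a $(P|Z)$-generator and a $(Q|Z)$-generator is a $(PQ|Z)$-generator, and Lemma 7 gives (K1). It remains to prove (K2) for each $(PQ|Z)$-generator.

Call a term *cut* if one of its blocks meets both $P$ and $Q$. We first decompose each factor $1+\theta$ whose term $\theta=\lambda t_\kappa(Y)$ is not cut.

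Suppose that $\kappa=\{A,B\}$ with $A\subseteq P$ and $B\subseteq Q$. By Lemma 6(b), $\theta=\theta_A\theta_B$ for $(PQ|Z)$-terms of types $\{A\}$ and $\{B\}$. By Expression (4), $1+\theta$ is the average of $(1+\theta_A)(1+\theta_B)$ and $(1-\theta_A)(1-\theta_B)$. We may therefore assume that the head of every uncut term lies on one side.

Suppose that the head lies in $P$; the other case is symmetric. Then $\theta$ is the product of $\lambda t_\kappa(Y\cap P)$ and atoms of outer sites owned by $Q$. By Lemma 6(a), the first of these factors is a $(P|Z)$-term. Apply Expression (4) to this product.

Finally, expand $\pi$ into products. The generator is now a mixture of densities

$$p=p_P\,p_Q\prod_{\theta\in\Theta}(1+\theta), \tag{5}$$

where $\Theta$ consists of the cut terms. Let $J_P$ and $J_Q$ be the sets of sites of these terms that are owned by $P$ and by $Q$. The function $p_P$ depends only on the other sites owned by $P$. For every plain density $\pi'$ on $J_P$, the product $p_P\pi'$ is a $(P|Z)$-generator. The same holds for $Q$.

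**Part 2)** Take $p$ as in Expression (5), $f\in K(P|z)^*$ and $g\in K(Q|z)^*$. For functions $y$ on $J_P$ and $y'$ on $J_Q$, put

$$F(y)=\langle f\,p_P\,y\rangle,\qquad G(y')=\langle g\,p_Q\,y'\rangle.$$

By Lemma 7, $F$ and $G$ are nonnegative on plain densities. Hence, for all monomials $m$ on $J_P$ and $m'$ on $J_Q$,

$$|F(m)|\le F(1),\qquad|G(m')|\le G(1). \tag{6}$$

Expand the product in Expression (5). The empty subset of $\Theta$ contributes $F(1)G(1)$ to $E_p[fg]$. Consider a nonempty subset $\Theta'$, and choose a block $T$ of one of its terms that meets both $P$ and $Q$. The product of the terms in $\Theta'$ is a number of modulus at most $\Lambda^{|\Theta'|}$ times an average of functions $t_T(\emptyset)\,m\,m'$. Here $m$ and $m'$ are monomials on $J_P$ and $J_Q$ that avoid the inner sites of $T$. For each such function,

$$\langle fg\,p_Pp_Q\,t_T(\emptyset)\,mm'\rangle=\ell^{-|T|}\sum_kF_kG_k, \tag{7}$$

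where

$$F_k=F\Big(m\prod_{i\in T\cap P}u_{T,i,k}\Big),\qquad G_k=G\Big(m'\prod_{i\in T\cap Q}u_{T,i,k}\Big).$$

Expression (6) gives $|G_k|\le G(1)$. To bound $\sum_k|F_k|$ we average over signs, a standard device for diagonal tensors (see [13]). Choose $\sigma_k=\pm1$ with $\sigma_kF_k=|F_k|$. Independently for each $k$, draw signs $(\omega_{i,k})_{i\in T\cap P}$ uniformly, subject to $\prod_i\omega_{i,k}=\sigma_k$. A product over a proper nonempty subset of these signs has mean zero. So the random monomial

$$m\prod_{i\in T\cap P}\Big(\frac1\ell\sum_k\omega_{i,k}\,u_{T,i,k}\Big)\qquad\text{has mean}\qquad\ell^{-|T\cap P|}\sum_k\sigma_k\,m\prod_{i\in T\cap P}u_{T,i,k}.$$

Applying $F$ and Expression (6) gives $\sum_k|F_k|\le\ell^{|T\cap P|}F(1)$. Since $|T\cap P|<|T|$, Expression (7) has modulus at most $F(1)G(1)/\ell$.

There are fewer than $2^n$ blocks, so $|\Theta|<2^n$. Summing over $\Theta'$ yields

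$$E_p[fg]\ge F(1)G(1)\Big(1-\frac{(1+\Lambda)^{|\Theta|}-1}{\ell}\Big)\ge0.$$

This proves (K2), and hence $\mathcal{I}\subseteq\mathcal{I}(K)$.

**Part 3)** Let $(A,B|Z)\notin\mathcal{I}$ and fix $z$. For a block $T$, define a function of $X_T$ by

$$\varphi_T=\epsilon^{-2|T|}\sum_k\prod_{i\in T}u_{T,i,k}.$$

It has mean zero, and $\langle\varphi_T\,t_T(\emptyset)\rangle=1$. For atoms $y_i=\sum_kv_{i,k}u_{T,i,k}$ of the inner sites of $T$,

$$\Big\langle\varphi_T\prod_{i\in T}(1+y_i)\Big\rangle=\sum_k\prod_{i\in T}v_{i,k}\in[-1,1].$$

Indeed, either some $v_i$ is a signed coordinate vector and at most one summand is nonzero, or there are $\ell^{|T|}$ summands of modulus $\ell^{-|T|}$. So plain densities give $\varphi_T$ an expectation in $[-1,1]$.

The only $(A|Z)$-terms that use the block $A$ are the $\lambda t_A(\emptyset)$ with $|\lambda|\le w_A(\emptyset|Z)\le w_A(Z)$. Since $w_A(Z)\ge1$, Lemma 7 gives

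$$\mathbb{E}[\varphi_A|z]\subseteq[-w_A(Z),w_A(Z)],$$

and likewise for $B$. On the other hand, $1+w_{A,B}(\emptyset|Z)\,t_A(\emptyset)\,t_B(\emptyset)$ is an $(AB|Z)$-generator. By Expression (3) and (W2), it gives $\varphi_A\varphi_B$ the expectation

$$w_{A,B}(\emptyset|Z)\ge4^{-|Z|}\,\Gamma\,w_A(Z)\,w_B(Z)>w_A(Z)\,w_B(Z).$$

Thus Expression (1) fails, and $(A,B|Z)\notin\mathcal{I}(K)$. $\square$

## 6. Deciding implications

Say that a relation $\Sigma$ *implies* a triple if the triple belongs to $\mathcal{I}(K)$ for every positive credal set $K$, over any finite ranges, such that $\Sigma\subseteq\mathcal{I}(K)$.

Let $\overline\Sigma$ be the least basic relation containing $\Sigma$. A triple $(A,B|Z)$ belongs to $\overline\Sigma$ exactly when, up to Symmetry, some $(A_0,B_0|Z_0)\in\Sigma$ satisfies $A\subseteq A_0$, $B\subseteq B_0$ and $Z_0\subseteq Z\subseteq Z_0A_0B_0$. The next theorem shows that Transfer never has to be applied more than once.

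**Theorem 2.** *Take the preorders of $\overline\Sigma$. Over positive credal sets, $\Sigma$ implies $(A,B|Z)$ if and only if there is a set $Z'$ with*

$$(A,B|Z')\in\overline\Sigma,\qquad Z\preceq_{AB}Z',\qquad Z'\preceq_AZ,\qquad Z'\preceq_BZ.$$

*Moreover, one finitely generated positive credal set satisfies all the triples implied by $\Sigma$ and no others.*

PROOF. Let $\mathcal{J}\supseteq\overline\Sigma$ be the set of triples that have such a witness $Z'$. Enlarging a basic relation enlarges its preorders, so by Theorem 1 every member of $\mathcal{J}$ is implied. By Theorem 1 again, it remains to show that $\mathcal{J}$ is basic and closed under Transfer.

Symmetry is clear. Let $Z'$ witness $(A,B|Z)$, and let $B_1\ne\emptyset$ and $U$ be disjoint subsets of $B$. Then $(A,B_1|Z'U)\in\overline\Sigma$. Lemma 3(a) gives $ZU\preceq_{AB_1}Z'U$ and $Z'U\preceq_{B_1}ZU$. Also,

$$Z'U\subseteq Z'B\preceq_AZ'\preceq_AZ\subseteq ZU.$$

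So $Z'U$ witnesses $(A,B_1|ZU)$, and $\mathcal{J}$ is basic.

Lemma 3(a) also gives $ZB\preceq_AZ'B\preceq_AZ'\preceq_AZ$. Thus every generating pair of $\mathcal{J}$ already belongs to the preorders of $\overline\Sigma$, and the two relations have the same preorders. Closure under Transfer follows by transitivity. $\square$

In particular, an unconditional triple follows from unconditional triples only through Symmetry and Decomposition. For stochastic independence one more rule is valid, $(A,BD|\emptyset)\ \&\ (B,D|\emptyset)\Rightarrow(AB,D|\emptyset)$ [6]. Its failure here separates the two concepts of [5].

**Corollary 1.** *There is a finitely generated positive credal set over three variables that is Kuznetsov but not strongly Kuznetsov.*

PROOF. By Theorem 2, some such credal set satisfies $(1,23|\emptyset)$ and $(2,3|\emptyset)$ but not $(12,3|\emptyset)$. The first two triples give $\mathbb{E}[f_1f_2f_3]=\mathbb{E}[f_1]\boxtimes\mathbb{E}[f_2]\boxtimes\mathbb{E}[f_3]$. $\square$

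The remaining proofs need a way to refute $Y\preceq_AY'$. Given a list of sets $c_0,\dots,c_m$, let the *rank* $\rho(Y)$ be the largest $t$ with $c_t\subseteq Y$, or $-1$ if there is none. Comparison of ranks is an admissible preorder. Hence:

$$\text{if }\rho(ZD)=\rho(Z)\text{ for all generating pairs of }\preceq_A,\text{ then }Y\preceq_AY'\text{ implies }\rho(Y)\le\rho(Y'). \tag{8}$$

The next result is the counterpart of Studený's theorem [16].

**Corollary 2.** *For every $k\ge1$ there is a relation that contains every triple implied, over positive credal sets, by at most $k$ of its members, and yet is not $\mathcal{I}(K)$ for any positive credal set $K$.*

PROOF. On $N=\{a,b,d_0,\dots,d_k\}$, take the following $k+3$ triples and their mirror images:

$$(a,b|d_0),\qquad(b,d_0|\emptyset),\qquad(a,d_j|d_{j+1})\ \ (0\le j<k),\qquad(a,d_k|\emptyset).$$

Then $d_0\preceq_ad_1\preceq_a\dots\preceq_ad_k\preceq_a\emptyset$ and $d_0\preceq_b\emptyset$. So Transfer yields $(a,b|\emptyset)$, which is not in the relation.

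It suffices to show that every proper symmetric subset, which is automatically basic, is closed under Transfer. In such a subset each $\preceq_{AB}$ is just inclusion. So Transfer can only delete the conditioning variable from $(a,d_j|d_{j+1})$ or from $(a,b|d_0)$.

The first deletion requires $d_{j+1}\preceq_{d_j}\emptyset$. Expression (8) refutes this with the one-element list $\{d_{j+1}\}$. The second requires $d_0\preceq_b\emptyset$ and $d_0\preceq_a\emptyset$. If $(b,d_0|\emptyset)$ is missing, the list $\{d_0\}$ refutes the former. If the triple with sides $a$ and $d_j$ is missing, the list $\{d_0\},\dots,\{d_j\}$ refutes the latter. $\square$

**Theorem 3.** *Deciding whether a given set of triples implies a given triple, over positive credal sets with arbitrary finite ranges, is PSPACE-complete.*

PROOF. **Part 1)** For membership, Theorem 2 lets us try each $Z'$ in turn. So it suffices to decide $Y\preceq_AY'$ in polynomial space.

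Let $\preceq^0$ be the transitive closure of inclusion and the generating pairs. Single steps can be recognized in polynomial time. Obtain $\preceq^{j+1}$ from $\preceq^j$ by adding a step from each $Y$ to the intersection of its $\preceq^j$-equivalence class, and taking the transitive closure. All these preorders are contained in $\preceq_A$. Call a class *deficient* if it does not contain its own intersection.

We claim that the intersection of a deficient class at level $j$ has at most $n-j$ elements. This is trivial for $j=0$. Let $\mathcal{C}$ be deficient at level $j+1$. It is not a class at level $j$, since the added steps would then put its intersection into $\mathcal{C}$. So some cycle in $\mathcal{C}$ uses an added step that is not in $\preceq^j$. The endpoint $W$ of that step belongs to $\mathcal{C}$, and it is the intersection of a deficient class at level $j$. The intersection of $\mathcal{C}$ is a proper subset of $W$, which proves the claim.

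Thus no class at level $n+1$ is deficient. So $\preceq^{n+1}$ is admissible and equals $\preceq_A$. Each level is a reachability problem on at most $2^n$ vertices, whose edges are decided in polynomial space by queries to the previous level. Savitch's algorithm [15], nested $n+2$ times, uses polynomial space.

**Part 2)** For hardness, let a finite set $C$ be partitioned into cells. A *state* is a subset of $C$ with one element in each cell. A *move* $(x,x',g)$ has $x\ne x'$ in one cell and $g$ in another. It applies to the states that contain $x$ and $g$, and replaces $x$ by $x'$. Suppose that at most one move applies to each state, and that the run $c_0,\dots,c_m$ from a given state $c_0$ terminates.

Deciding whether this run visits a given state $c$ is PSPACE-hard. Indeed, take a halting deterministic polynomial-space machine with a unique accepting configuration. Use one cell for each tape position, and one control cell for the machine state and head position. Split each machine step into moves that read the scanned symbol into the control cell, rewrite it if necessary, and update the control cell once the new symbol is present.

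Let $N=C\cup\{a,b\}$. Let $\Sigma$ consist of $(a,C|\emptyset)$, $(b,C|\emptyset)$, $(a,b|c)$ and, for each move, the triple

$$(abU,\;x\,|\,x'g),$$

where $U$ is the union of the cells that contain neither $x$ nor $g$. All subsets of $C$ are equivalent under $\sim_a$ and under $\sim_b$. The only set $Z'$ with $(a,b|Z')\in\overline\Sigma$ is $c$. By Theorem 2, $\Sigma$ implies $(a,b|c_0)$ if and only if $c_0\preceq_{ab}c$.

The generating pairs of $\preceq_{ab}$ are $Vxx'g\preceq_{ab}Vx'g$, for $V\subseteq U$. Hence $c_t\preceq_{ab}c_{t+1}$, and $c_0\preceq_{ab}c$ if the run visits $c$.

Conversely, take ranks with respect to the list $c_0,\dots,c_m$. Suppose that $\rho(Vxx'g)=t\ge0$. Then $g\in c_t$. If also $x\in c_t$, the move would apply and give $c_{t+1}\subseteq Vxx'g$, contrary to the maximality of $t$. So $c_t\subseteq Vx'g$, and generating pairs preserve rank. By Expression (8), $c_0\preceq_{ab}c$ implies $\rho(c)\ge0$. Thus the state $c$ contains, and hence equals, some $c_t$. $\square$

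## 7. Conclusion

For positive credal sets over arbitrary finite ranges, Symmetry, Decomposition, Weak Union and Transfer account for every inference between judgments of conditional Kuznetsov independence. Any set of judgments has a finitely generated model that satisfies its consequences and nothing else, and the consequences can be recognized in polynomial space. This gives an exact way to reason with Kuznetsov independence despite the failure of Contraction and Intersection.

Two restrictions should be kept in mind. Positivity is used in Lemmas 2 and 4, and we make no claim about Transfer when lower probabilities may vanish. Also, the variables of Section 5 have very many values. Our rules remain sound when the ranges are prescribed, for instance when all variables are binary, but further rules may then hold. It would be useful to know how small the ranges in Theorem 1 can be made.
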